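# A Note on Penalized Likelihood for Multivariate Normal Mixtures in Growing Dimension

Claude

*Autonomous unpublished manuscript*

The penalized maximum likelihood estimator of a Gaussian mixture is strongly consistent in fixed dimension, by a theorem of Chen and Tan whose proof was completed by Alexandrovich. This note lets the dimension $d$ grow with the sample size $n$. For the inverse Wishart penalty of strength $a_n$, consistency is shown to hold if and only if $a_nd=o(n)$ and $d^2\log(2+d/a_n)=o(n)$. The exact constant at which degenerate components displace true ones is also determined. The proofs rest on a finite sample inequality for general penalties over the unrestricted parameter space.

Keywords: *Gaussian mixtures, penalized maximum likelihood estimation, growing dimension, phase transition, strong consistency*

## 1 Introduction

We consider likelihood estimation of a mixture of $K$ normal distributions on $\mathbb R^d$ with unknown weights, means and covariance matrices. A component can collapse onto a few observations, which drives the likelihood to infinity.

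One remedy is to constrain the variances, see Hathaway [8] and Tanaka and Takemura [12]. Another is to penalize them, see Ciuperca et al. [7], Chen et al. [6], Tanaka [11] and the survey by Chen [4]. The multivariate consistency theorem for the penalized MLE is due to Chen and Tan [5]. Alexandrovich [1] found a gap in its proof and closed it at the price of a stronger condition on the penalty.

All of these results keep $d$ fixed. For growing $d$, Ashtiani et al. [2] showed that $Kd^2$ observations are, up to logarithmic factors, necessary and sufficient for estimating the density. Their estimator is based on sample compression. Maugis and Michel [10] gave finite sample bounds for likelihood estimators whose means and eigenvalues are confined to given compact sets, which excludes the degeneracy. To my knowledge, the range of dimensions in which the penalized MLE works has not been determined.

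The present note determines it for the penalty

$$-a_n\sum_{j=1}^K\big(\operatorname{tr}\Sigma_j^{-1}+\log|\Sigma_j|\big),$$

which with $a_n=1/n$ is the example in [1]. For fixed $K\ge2$, the estimator is consistent at all true mixtures with eigenvalues in a fixed interval $[1/\lambda,\lambda]$ if and only if

$$a_nd=o(n)\qquad\text{and}\qquad d^2\log(2+d/a_n)=o(n)\tag{1}$$

(Theorem 11). Thus the customary choices $a_n=1/n$ and $a_n=n^{-1/2}$ work exactly when $d^2\log n=o(n)$. The choice $a_n=d$ works whenever any estimator does.

Theorem 10 locates the transition with its exact constant. Both results come from a finite sample bound for arbitrary penalties and arbitrary true densities (Proposition 4 and Theorem 5). In fixed dimension the same bound lowers the coefficient $\frac34\sqrt{n\log\log n}$ required in [1] to the optimal value $d/2$ (Corollary 9).

Section 2 recalls the existing proof. Section 3 proves the finite sample bound, and Section 4 derives the consistency results.

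## 2 Outline of the existing consistency proof

Let $Y_1,\dots,Y_n$ be i.i.d. with density $f_0$. Let $\mathcal G$ be the set of nondegenerate normal densities on $\mathbb R^d$, identified with their parameters $(\mu,\Sigma)$, and let $\varphi_d$ be the standard one. A parameter $\theta\in\Theta$ consists of components $g_1,\dots,g_K\in\mathcal G$ and weights $w_j\ge0$ summing to one. Write $f_\theta=\sum_jw_jg_j$, let $L_n$ be the log-likelihood, and let $p_n(\theta)=\sum_j\tilde p_n(\Sigma_j)$ be the penalty. Put

$$\Lambda_n(\theta)=L_n(\theta)+p_n(\theta)-\sum_{i=1}^n\log f_0(Y_i).$$

A penalized MLE is any estimator $\hat\theta_n$ with $\Lambda_n(\hat\theta_n)\ge\sup_\Theta\Lambda_n-1$. Its density is denoted by $\hat f_n$. Up to an additive constant, the penalty of the introduction is

$$\tilde p_n(\Sigma)=-a_nD(\Sigma),\qquad D(\Sigma)=\operatorname{tr}\Sigma^{-1}+\log|\Sigma|-d\ge0,\qquad a_n>0.\tag{2}$$

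Chen and Tan assume that $p_n(\theta)=o(n)$ for each $\theta$ and $\sup_\theta p_n(\theta)\le o(n)$ (condition C2). Their condition C3 is

$$\tilde p_n(\Sigma)\le4(\log n)^2\log|\Sigma|\qquad\text{for }|\Sigma|<cn^{-2d}.$$

In [1] the factor $4(\log n)^2$ becomes $\frac34\sqrt{n\log\log n}$. Both proofs have two steps.

1. Parameters with a small determinant are excluded by counting the observations in an ellipsoid around the offending component.
2. The remaining parameters are treated by Wald's compactness argument.

Neither step is quantitative in $d$. In place of the count, we shall bound the likelihood ratio that one normal density can achieve on a subsample. The bound needs no penalty once the subsample has $48d$ points. It also confines the relevant components to a set of small volume, which replaces compactness.

The following conventions are used. For nonnegative integrable functions,

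$$\rho(f,g)=\int\sqrt{fg},\qquad h^2(f,g)=\tfrac12\int(\sqrt f-\sqrt g)^2 .$$

Consistency means $h(\hat f_n,f_0)\to0$. For $\lambda>1$, the set $\Theta_\lambda$ contains the parameters whose covariance eigenvalues all lie in $[1/\lambda,\lambda]$, with arbitrary means and weights. It restricts only the truth, never the estimator.

The letter $C$ denotes positive constants that may change from line to line. In Section 3 they depend only on their subscripts. All almost sure statements come from summable probability bounds. They therefore hold for any coupling of the samples for different $n$, and along any subsequence.

## 3 Approach based on likelihood ratios of subsamples

**Definition 1.** Let $N=d(d+3)/2$, and let $\nu$ be the measure on $\mathcal G$ given by

$$\nu(dg)=d^{\,d(d+1)/4}\,|\Sigma|^{-(d+2)/2}\,d\mu\,d\Sigma ,$$

where $d\Sigma$ is Lebesgue measure on the entries on and above the diagonal. It is invariant under invertible affine maps of $\mathbb R^d$. For $A\subset\{1,\dots,n\}$ put

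$$T_A(g)=\prod_{i\in A}\frac{g(Y_i)}{f_0(Y_i)} .$$

Suprema over $\mathcal G$ will be converted into integrals by a random perturbation. This device, and its combination with Rényi divergences, come from PAC-Bayesian analysis, see Zhang [15].

**Lemma 1.** *For $g\in\mathcal G$ and $0<r\le1/4$ there is a compactly supported probability measure $Q_{g,r}$ on $\mathcal G$ with the following properties.*

(a) *$\int\log g'(y)\,Q_{g,r}(dg')\ge\log g(y)-2dr^2$ for every $y$.*

(b) *$Q_{g,r}\le(C/r)^N\nu$.*

(c) *For $g'$ in the support and every density $f$, we have $h^2(g,g')\le3dr^2$ and $\rho(g',f)\le e^{2dr^2}\rho(g,f)^{1/2}$. The same holds with $g$ and $g'$ exchanged.*

*Proof.* By invariance we may take $g=\varphi_d$. Let $v=(U,\xi)$ be uniform on the product of the symmetric matrices of operator norm at most $r$ and the cube $[-r,r]^d$. Let $Q_{g,r}$ be the law of

$$g'(y)=g(y)\exp\big(-\tfrac12(y^\top Uy-\operatorname{tr}U)+\xi^\top y-\psi(v)\big),$$

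where

$$\psi(v)=\tfrac12(\operatorname{tr}U-\log|I+U|)+\tfrac12\xi^\top(I+U)^{-1}\xi .$$

Whenever $\|U\|\le1/2$ we have $0\le\psi\le\frac12\operatorname{tr}U^2+|\xi|^2$. Hence $\psi(\pm v)\le\frac32dr^2$ and $\psi(2v)\le6dr^2$. Since $v$ has mean zero, (a) follows.

In the coordinates $v$, the density of $\nu$ is $d^{\,d(d+1)/4}|I+U|^{-(d+2)/2}$. A symmetric matrix with independent uniform $[-1,1]$ entries on and above the diagonal has norm at most $C\sqrt d$ with probability at least $1/2$, see [13, Section 4.4]. So $\{\|U\|\le r\}$ has volume at least $(r/(C\sqrt d))^{d(d+1)/2}$. This gives (b).

Finally,

$$\int g'^2/g=e^{\psi(2v)-2\psi(v)},\qquad\int g^2/g'=e^{\psi(v)+\psi(-v)},$$

and both are at most $e^{6dr^2}$. Jensen's inequality gives $\rho(g,g')\ge(\int g^2/g')^{-1/2}$. Hölder's inequality with exponents $2,4,4$ gives

$$\rho(g',f)=\int(gf)^{1/4}f^{1/4}(g'^2/g)^{1/4}\le\rho(g,f)^{1/2}\Big(\int g'^2/g\Big)^{1/4},$$

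and likewise with $g$ and $g'$ exchanged. This proves (c). □

The next lemma is an $L^p$ bound of the type known for coherent state transforms, compare Lieb and Solovej [9]. It uses the standard $TT^*$ duality argument and the formula

$$\rho(g,\varphi_d)=\big|4\Sigma(I+\Sigma)^{-2}\big|^{1/4}\exp\big(-\tfrac14\mu^\top(I+\Sigma)^{-1}\mu\big).\tag{3}$$

**Lemma 2.** *For every density $f$ and every $\alpha\ge24d$,*

$$\int\rho(g,f)^\alpha\,\nu(dg)\le(Cd/\alpha)^{N/2}.$$

*Proof.* First let $M(\alpha)=\int\rho(g,\varphi_d)^\alpha\,\nu(dg)$ with $\alpha\ge4(d+2)$. Integration over $\mu$ produces the factor $(4\pi/\alpha)^{d/2}|I+\Sigma|^{1/2}$. Substitute $S=(\Sigma-I)(\Sigma+I)^{-1}$. Then $I-S^2=4\Sigma(I+\Sigma)^{-2}$, and

$$\frac{d\Sigma}{|\Sigma|^{(d+1)/2}}=\frac{2^{d(d+1)/2}\,dS}{|I-S^2|^{(d+1)/2}},\qquad\frac{|I+\Sigma|^{1/2}}{|\Sigma|^{1/2}}\le\frac{2^d}{|I-S^2|^{1/2}} .$$

The resulting power of $|I-S^2|$ is $\alpha/4-(d+2)/2\ge\alpha/8$, and $|I-S^2|\le e^{-\operatorname{tr}S^2}$. Therefore

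$$M(\alpha)\le d^{\,d(d+1)/4}\,2^N(4\pi/\alpha)^{d/2}\int e^{-\alpha\operatorname{tr}S^2/8}\,dS\le(32\pi d/\alpha)^{N/2}.$$

Now let $\alpha\ge24d$ and $F(g)=\rho(g,f)$. For compact $E\subset\mathcal G$ put $W=\int_EF^\alpha d\nu$. By the Cauchy–Schwarz inequality in $L^2(\mathbb R^d)$,

$$W^2=\Big\langle\sqrt f,\int_EF(g)^{\alpha-1}\sqrt g\,\nu(dg)\Big\rangle^2\le\int_E\!\int_EF(g)^{\alpha-1}F(g')^{\alpha-1}\rho(g,g')\,\nu(dg)\nu(dg').$$

With $\rho=\rho(g,g')$, the integrand equals

$$\big(F(g)^\alpha\rho^{\alpha/2}\big)^{1/\alpha}\big(F(g')^\alpha\rho^{\alpha/2}\big)^{1/\alpha}\big(F(g)^\alpha F(g')^\alpha\big)^{1-2/\alpha}.$$

Hölder's inequality and the invariance of $\nu$ give $W^2\le(WM(\alpha/2))^{2/\alpha}W^{2-4/\alpha}$, that is, $W\le M(\alpha/2)$. Since $\alpha/2\ge4(d+2)$, the claim follows as $E$ increases to $\mathcal G$. □

**Lemma 3.** *Let $|A|=m\ge48d$ and $Z_A=\sup_{g\in\mathcal G}T_A(g)^{1/2}\rho(g,f_0)^{-m/4}$. Then $\mathbb EZ_A\le e^{Cd^2}$.*

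*Proof.* Put $r^2=d/m$ and $V=\int T_A(g')^{1/2}\rho(g',f_0)^{-m/2}\,\nu(dg')$. Since $\mathbb ET_A(g')^{1/2}=\rho(g',f_0)^m$, Lemma 2 gives $\mathbb EV\le(Cr)^N$. For every $g$, Lemma 1 and Jensen's inequality give

$$(C/r)^NV\ge\exp\int\Big(\tfrac12\log T_A(g')-\tfrac m2\log\rho(g',f_0)\Big)Q_{g,r}(dg')\ge e^{-2d^2}\,\frac{T_A(g)^{1/2}}{\rho(g,f_0)^{m/4}} .$$

Take the supremum over $g$ and then the expectation. The powers of $r$ cancel, and $N\le2d^2$. □

To pass to mixtures we expand the likelihood over all partitions of the sample. Partitions were used in [3] to generate candidate densities. For the rest of this section assume $n\ge48Kd^2$, and put

$$B=Kd^2\log(n/d^2).$$

Note that $Kd\log n\le2B$. The contribution of $l$ small subsamples is measured by

$$G(l)=\max_{A_1,\dots,A_l}\ \sum_{j=1}^l\ \sup_{g\in\mathcal G}\big\{\log T_{A_j}(g)+\tilde p_n(\Sigma)\big\},\qquad G(0)=0 .$$

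Here the $A_j$ are disjoint, possibly empty, and have fewer than $48d$ elements each. For $0<s\le1/2$ and a function $f\ge0$, put

$$R_s(f)=-\frac1s\log\int f^sf_0^{1-s}.$$

Let $\mathcal U_k$ be the set of nonnegative combinations of at most $k$ normal densities with total weight at most one.

**Proposition 4.** *Let $0<s\le1/2$ and $t\ge0$. With probability at least $1-2e^{-t}$ the following holds for all $\theta\in\Theta$ and all penalties $\tilde p_n\le0$. There are $k\in\{1,\dots,K\}$ and $f=u+\beta f_0$, with $u\in\mathcal U_k$, $0\le\beta\le s$ and $0<\int f\le1$, such that*

$$\Lambda_n(\theta)\le G(K-k)-nR_s(f)+C_s(B+t),\tag{4}$$

$$h^2(f_\theta,f)\le C\Big(1-\int f+\frac{Kd^2}n\Big),\tag{5}$$

$$h^2(f_\theta,f_0)\le C\Big(R_s(f)+\frac{Kd^2}n\Big).\tag{6}$$

*Proof. Step 1: a bound for all large subsamples.* For $|A|=m\ge48d$ put $x_A=Z_A(2en/m)^{-m}$. Lemma 3 and $\binom nm\le(en/m)^m$ give $\sum_A\mathbb Ex_A\le e^{Cd^2}$.

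Sum the products $\prod_jx_{A_j}$ over all families of at most $K$ disjoint such sets. By independence the sum has expectation at most $e^{CKd^2}$. So, with probability at least $1-e^{-t}$, every such family satisfies

$$\sum_j\log_+x_{A_j}\le CKd^2+t.\tag{7}$$

By the definition of $x_A$, for all $g$,

$$\log T_A(g)\le\tfrac m2\log\rho(g,f_0)+2m\log(2en/m)+2\log_+x_A.\tag{8}$$

*Step 2: removal of small and distant components.* We have

$$\prod_{i=1}^n\frac{f_\theta(Y_i)}{f_0(Y_i)}=\sum_{(A_1,\dots,A_K)}\ \prod_{j=1}^Kw_j^{|A_j|}T_{A_j}(g_j),$$

where the sum runs over the ordered partitions of $\{1,\dots,n\}$, empty parts allowed. Group the terms by the sizes $n_j=|A_j|$ and keep the group with the largest sum. This loses a factor of at most $(n+1)^K$.

Call $j$ *large* if $n_j\ge48d$, and *small* otherwise. Let $k$ be the number of large indices. Then $k\ge1$. Put $\ell=\log(2en/d^2)$, and let $J$ be the set of large $j$ with

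$$\log\rho(g_j,f_0)\ge-4\ell-2\log(1/s).$$

Consider a large $j\notin J$. If $n_j\ge d^2$, the first two terms on the right of (8) add up to at most $n_j\log s$. If $n_j<d^2$, they add up to at most $2d^2\ell$, which is at most $n_j\log s+C_sd^2\ell$. For a small $j$ we have $0\le n_j\log s+48d\log(1/s)$. With (7), every partition in the retained group therefore satisfies

$$e^{p_n(\theta)}\prod_{j\notin J}T_{A_j}(g_j)\le e^{G(K-k)+C_s(B+t)}\prod_{j\notin J}s^{|A_j|}.$$

Insert this bound and extend the sum to all partitions again. The result is

$$\Lambda_n(\theta)\le G(K-k)+C_s(B+t)+\sum_{i=1}^n\log\frac{\tilde f(Y_i)}{f_0(Y_i)},\qquad\tilde f=\sum_{j\in J}w_jg_j+s\sum_{j\notin J}w_jf_0.\tag{9}$$

*Step 3: the remaining components.* Put $r^2=Kd/n$ and $\ell'=8\ell+4\log(1/s)+1$, and let

$$\mathcal N=\{g:\log\rho(g,f_0)\ge-\ell'\}.$$

By Lemma 1(c), $Q_{g_j,r}$ is supported in $\mathcal N$ for $j\in J$. Lemma 2 with $\alpha=24d^2$ gives

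$$(C/r)^N\nu(\mathcal N)\le e^{24d^2\ell'}\Big(\frac{Cn}{Kd^2}\Big)^{N/2}\le e^{C_sd^2\ell}.\tag{10}$$

Round the weights to $q_j=\lceil nw_j\rceil/(n+K)$. Then

$$\sum_jq_j\le1,\qquad q_j\ge e^{-K/n}w_j,\qquad\sum_j|q_j-w_j|\le2K/n,$$

and at most $(n+1)^K$ vectors $q$ can occur. For any such $q$, any $J\subset\{1,\dots,K\}$ and any $(g'_j)\in\mathcal N^J$, define

$$f'=\sum_{j\in J}q_jg'_j+s\sum_{j\notin J}q_jf_0,\qquad X(f')=e^{snR_s(f')}\prod_{i=1}^n\Big(\frac{f'(Y_i)}{f_0(Y_i)}\Big)^s .$$

We have $\mathbb EX(f')=1$. By (10) and Markov's inequality, with probability at least $1-e^{-t}$,

$$\sum_{J,q}(C/r)^{N|J|}\int_{\mathcal N^J}X(f')\,d\nu^{\otimes J}\le e^{C_sB+t}.$$

This event does not depend on $\theta$. On it, take the $J$ and $q$ belonging to $\theta$, and let $Q=\bigotimes_{j\in J}Q_{g_j,r}$. Lemma 1(b) and Jensen's inequality give $\int\log X(f')\,dQ\le C_sB+t$. Lemma 1(a) and the convexity of $(z_j)\mapsto\log\sum_jq_je^{z_j}$ give

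$$\int\log f'(Y_i)\,dQ\ge\log\tilde f(Y_i)-2dr^2-K/n .$$

Choose a point in the support of $Q$ whose function $f'=f$ satisfies $R_s(f)\le\int R_s(f')\,dQ$. Then

$$\sum_{i=1}^n\log\frac{\tilde f(Y_i)}{f_0(Y_i)}\le-nR_s(f)+\frac{C_sB+t}s+2Kd^2+K .$$

Together with (9) this proves (4). Since $|J|\le k$, the function $f$ has the stated form.

*Step 4: distances.* The function $h^2$ is jointly subadditive, and $h^2(wg,qg')\le2wh^2(g,g')+|w-q|$. Hence

$$h^2(f_\theta,f)\le6dr^2+2K/n+\sum_{j\notin J}q_j .$$

As $1-\int f\ge(1-s)\sum_{j\notin J}q_j$, we obtain (5). By Jensen's inequality,

$$R_s(f)\ge R_{1/2}(f)\ge2-2\rho(f,f_0)=2h^2(f,f_0)+1-\int f .$$

Now (6) follows from (5) and the triangle inequality. □

**Theorem 5.** *Let $f_0$ be any density with $H=\log_+\int\sqrt{f_0}<\infty$. Let $n\ge48Kd^2$ and $t\ge0$. With probability at least $1-3e^{-t}$, for all $\theta\in\Theta$ and all penalties $\tilde p_n\le0$,*

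$$\Lambda_n(\theta)\le-\frac nC\,h^2(f_\theta,f_0)+K\omega+C\Big(Kd^2\log\frac n{d^2}+KdH+t\Big),$$

*where $\omega=\sup_\Sigma\{\tilde p_n(\Sigma)+24d\log_+(1/|\Sigma|)\}_+$.*

**Remark 1.** *The event does not depend on the penalty, so the penalty may depend on the data.*

*Proof.* We have $\mathbb Ef_0(Y_1)^{-1/2}\le e^H$, and there are at most $(n+1)^{48Kd}$ sets $A$ with $|A|\le48Kd$. By Markov's inequality, with probability at least $1-e^{-t}$,

$$\max_{|A|\le48Kd}\ \sum_{i\in A}-\log f_0(Y_i)\le96Kd\big(H+\log(n+1)\big)+2t.\tag{11}$$

Since $g\le|\Sigma|^{-1/2}$, each $G(l)$ is at most $K\omega$ plus the right side of (11). Apply (4) and (6) with $s=1/2$. □

**Corollary 6.** *Let $f_0=f_{\theta_0}$ with $\theta_0\in\Theta_\lambda$, let $n\ge48Kd^2$, and use the penalty (2). With probability at least $1-3e^{-t}$,*

$$h^2(\hat f_n,f_0)\le\frac{C_\lambda}n\Big(Kd^2\log\frac n{d^2}+Kd^2\log\Big(1+\frac d{a_n}\Big)+Ka_nd+t\Big).$$

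*Proof.* We have $\int\sqrt{f_0}\le\sqrt K(8\pi\lambda)^{d/4}$, so $KdH\le C_\lambda B$. Also

$$\Lambda_n(\hat\theta_n)\ge p_n(\theta_0)-1\ge-C_\lambda Ka_nd-1 .$$

An eigenvalue $x$ of $\Sigma^{-1}$ contributes at most $24d\log_+x-a_n(x-\log x-1)$ to $\omega$. This expression is largest at $x=1+24d/a_n$, whence

$$\omega\le24d^2\log(1+24d/a_n).\tag{12}$$

The claim follows from Theorem 5. □

## 4 Necessary and sufficient conditions for consistency

Two more lemmas are needed. The first shows that no subsample is much flatter than its size forces it to be. Let $W_A=\sum_{i\in A}(Y_i-\bar Y_A)(Y_i-\bar Y_A)^\top$, where $\bar Y_A$ is the mean of the subsample.

**Lemma 7.** *Let $f_0=f_{\theta_0}$ with $\theta_0\in\Theta_\lambda$, and let $0<\varepsilon\le1$. With probability at least $1-n^{-2}$ the following holds for all $A$ and all $1\le r\le\min(|A|-1,d)$ with $d-r+1\ge\varepsilon d$. The product of the $r$ largest eigenvalues of $W_A$ is at least*

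$$d^{\,r}\exp\big(-C_{\lambda,\varepsilon}(d+\log n)\big).$$

*Proof.* The matrix $W_A$ increases with $A$, so we may assume $|A|=r+1$. The product then equals $P/(r+1)$, where $P$ is the Gram determinant of the differences between the first point and the others. Moreover $P=\delta_1^2\cdots\delta_r^2$, where $\delta_j$ is the distance of the $(j+1)$-th point from the affine hull of the first $j$.

That hull has codimension at least $z=d-r+1$. Each observation is distributed as an $N(0,I/\lambda)$ vector plus an independent shift. So, given the preceding points, $\lambda\delta_j^2$ is stochastically at least $\chi_z^2$. By Stirling's formula,

$$\mathbb E(\chi_z^2)^{-z/4}=2^{-z/4}\,\Gamma(z/4)/\Gamma(z/2)\le(C/z)^{z/4}.$$

Hence $\mathbb E(d^r/P)^{z/4}\le(C\lambda/\varepsilon)^{rz/4}$. Except with probability $n^{-r-4}$, it follows that

$$\log(d^r/P)\le r\log(C\lambda/\varepsilon)+\frac{4(r+4)}z\log n\le C_{\lambda,\varepsilon}(d+\log n).$$

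A union bound over $A$ and $r$ finishes the proof. □

The second lemma concerns a fixed normal mixture $f_*$ on $\mathbb R^b$ with exactly $K_0\le K$ distinct components of positive weight. For $k\ge1$ put

$$\Delta_k=\inf\Big\{\int f_*\log(f_*/f):\ f\text{ a mixture of at most }k\text{ normal densities}\Big\}.$$

Thus $\Delta_k$ is finite, and it vanishes for $k\ge K_0$. The positivity of this gap for $k<K_0$ is a classical ingredient of consistency proofs, see [11, 12].

**Lemma 8.** *Let $\mathcal U_k$ and $R_s$ be defined on $\mathbb R^b$, with $f_*$ in place of $f_0$.*

(a) *If $u_i\in\mathcal U_k$ and $h(u_i,f_*)\to0$, then the mixing measures of $u_i$ converge weakly to that of $f_*$. Consequently $\delta=\inf\{h(u,f_*):u\in\mathcal U_{K_0-1}\}$ is positive, and $\Delta_k\ge2\delta^2$ for $k<K_0$.*

(b) *Let $\varepsilon>0$ and let $s$ be sufficiently small. Then for all $k\le K$ and all nonzero $f=u+\beta f_*$ with $u\in\mathcal U_k$ and $0\le\beta\le s$,*

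$$R_s(f)\ge\Delta_k+1-\int f-\varepsilon.\tag{13}$$

*Proof.* Every sequence $u_i\in\mathcal U_k$ has a subsequence along which the weights converge and each component either converges in $\mathcal G$ or leaves every compact set. In the second case its affinity $\rho$ with each component of $f_*$ tends to zero by (3), and hence so does its affinity with $f_*$. Along a further subsequence, therefore, $u_i\to u$ almost everywhere, where $u\in\mathcal U_k$ is formed by the convergent components.

In (a) we get $u=f_*$. The weak convergence follows because a finite normal mixture determines its mixing measure [14]. In particular $k\ge K_0$, so $\delta>0$. The Kullback–Leibler divergence is at least $2h^2$, which gives the last claim.

For (b), put $\chi_s(x)=(1-x^s)/s+x-1\ge0$. The inequality $-\log z\ge1-z$ gives

$$R_s(f)\ge\int\chi_s(f/f_*)f_*+1-\int f .$$

Suppose that (13) fails along a sequence $s_i\to0$, with $k$ fixed. Take a limit $u$ as above and let $m=\int u$. By Fatou's lemma,

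$$\Delta_k-\varepsilon\ge\int\Big(\frac u{f_*}-1-\log\frac u{f_*}\Big)f_* .$$

The right side is infinite if $m=0$. Otherwise it is at least $\Delta_k+m-1-\log m\ge\Delta_k$. This is a contradiction. □

We first record what the method gives in the setting of [1, 5].

**Corollary 9.** *Let $d$, $K$ and $f_0=f_{\theta_0}$ be fixed. Suppose that $p_n(\theta_0)=o(n)$ and*

$$\sup_\Sigma\Big\{\tilde p_n(\Sigma)+\frac d2\log_+\frac1{|\Sigma|}\Big\}\le o(n).\tag{14}$$

*Then a.s. $h(\hat f_n,f_0)\to0$, and the estimated mixing distribution converges weakly to the true one.*

**Remark 2.** *Condition C2 and either version of C3 imply (14), so the original statement of Chen and Tan is correct. For univariate normal components, (14) also weakens the condition of Tanaka [11, Theorem 2], which has the coefficient $K/2$. For $K\ge2$ the coefficient $d/2$ cannot be lowered. Indeed, if $\tilde p_n=-c\log_+(1/|\Sigma|)$ with $c<d/2$, a component collapsing onto a hyperplane through $d$ observations makes $\Lambda_n$ unbounded.*

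*Proof.* After subtracting a constant $o(n)$ from $\tilde p_n$, the supremum in (14) is at most zero. For $|A|\le d$ we then have $\sum_{i\in A}\log g(Y_i)+\tilde p_n(\Sigma)\le0$. For $d<|A|=m<48d$, Lemma 7 with $r=d$ and $\varepsilon=1/d$ gives

$$\sum_{i\in A}\log g(Y_i)\le-\frac m2\log|W_A/m|\le O(\log n).$$

With (11), we get $G(l)\le O(\log n)$ a.s. for all $l\le K$. Since $\Lambda_n(\hat\theta_n)\ge-o(n)$, inequalities (4) and (6) with $s=1/2$ and $t=2\log n$ give $h(\hat f_n,f_0)\to0$. Lemma 8(a) gives the weak convergence. □

Now let the dimension grow, and let the truth be $f_*$ accompanied by independent noise coordinates. Put

$$\gamma_n=\frac1{2n}\Big\lfloor\frac{(d+1)^2}4\Big\rfloor\log_+\frac d{a_n},\qquad\gamma_*=\min_{1\le k<K_0}\frac{\Delta_k}{K_0-k}>0 .$$

**Theorem 10.** *Fix $f_*$ and $K$ with $2\le K_0\le K$. Let $d=d_n\ge b$ and $f_0=f_*\otimes\varphi_{d-b}$. Use the penalty (2), and assume $d^2=o(n)$ and $a_n=o(n)$. Then a.s.*

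$$\frac1n\sup_\Theta\Lambda_n=\max_{1\le k\le K}\{(K-k)\gamma_n-\Delta_k\}+o(1).\tag{15}$$

*Moreover:*

(i) *If $\limsup\gamma_n<\gamma_*$, then $h(\hat f_n,f_0)\to0$ a.s.*

(ii) *If $\liminf\gamma_n>\gamma_*$, then $\liminf h(\hat f_n,f_0)\ge\delta$ a.s., with $\delta>0$ as in Lemma 8.*

*Proof.* Constants may depend on $f_*$ and $K$. We take $t=2\log n$ throughout. Note that $B$ and $d^2+d\log n$ are $o(n)$.

*Step 1: a small subsample gains at most $n\gamma_n+o(n)$.* Let $1\le m=|A|<48d$ and $a=\min(a_n,d)$. Replacing $a_n$ by $a$ can only increase $\tilde p_n$. The function $\sum_{i\in A}\log g(Y_i)-aD(\Sigma)$ is maximized at $\mu=\bar Y_A$ and $\hat\Sigma=(W_A+2aI)/(m+2a)$. Its maximum is

$$-\frac{md}2\log(2\pi e)-\Big(\frac m2+a\Big)\log|\hat\Sigma|\ \le\ -\frac m2\log|\hat\Sigma| ,$$

because $-a\log|\hat\Sigma|\le ad\log(1+m/(2a))\le md/2$.

Apply Lemma 7 with $\varepsilon=1/200$ and $r=\min(m-1,\,d-\lfloor d/200\rfloor)$. For $r=0$ its conclusion is trivial. Since $m+2a\le50d$,

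$$|\hat\Sigma|\ge(a/d)^{d-r}e^{-C(d+\log n)} .$$

The integer $m(d-r)$ either equals $m(d+1-m)$ or is at most $48d^2/200$. In both cases it is at most $\lfloor(d+1)^2/4\rfloor$. So the maximum above is at most $n\gamma_n+o(n)$, uniformly in $A$. Empty sets contribute nothing. By (11), with $H=O(d)$,

$$G(l)\le l\,n\gamma_n+o(n)\qquad\text{a.s., for all }l\le K.\tag{16}$$

*Step 2: this gain is attained.* Fix $k$ and $\varepsilon>0$. Choose a $k$-component mixture $f_k$ on $\mathbb R^b$ with $\int f_*\log(f_*/f_k)\le\Delta_k+\varepsilon$. We use $f_k\otimes\varphi_{d-b}$ for $k$ of the components. Their penalty is $O(a_n)=o(n)$.

If $a_n\ge d$, then $\gamma_n=0$, and we give the other components weight zero and covariance $I$.

If $a_n<d$, put $m=\lceil d/2\rceil$, so that $m(d+1-m)=\lfloor(d+1)^2/4\rfloor$. Split the first $(K-k)m$ observations into blocks of size $m$. To each block $A$ assign a component $g$ with weight $1/n$, mean $\bar Y_A$ and covariance

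$$\Sigma=W_A/m+(a_n/d)I .$$

Scale the weights of $f_k$ by $1-(K-k)/n$. By Gaussian tail bounds, $\tau=\operatorname{tr}W_A/m\le\max_i|Y_i|^2=O(d+\log n)$ a.s. As $W_A$ has rank at most $m-1$,

$$\log|\Sigma|\le-(d+1-m)\log(d/a_n)+\tau,\qquad\operatorname{tr}(W_A\Sigma^{-1})\le md,\qquad a_nD(\Sigma)\le d^2+d\tau .$$

Also $f_0\le\sup f_*$. Hence

$$\sum_{i\in A}\log\frac{g(Y_i)/n}{f_0(Y_i)}-a_nD(\Sigma)\ge n\gamma_n-o(n).$$

In either case, every observation outside the blocks satisfies $f_\theta/f_0\ge(1-K/n)f_k/f_*$, where the right side is evaluated at its first $b$ coordinates. The variables $\log(f_k/f_*)$ have a fixed distribution with finite fourth moment. So these observations contribute at least $-n(\Delta_k+\varepsilon)-o(n)$ a.s. As $\varepsilon$ is arbitrary, the lower bound in (15) follows.

*Step 3: comparison.* Fix $\varepsilon>0$ and choose $s\le\min(\varepsilon,1/2)$ as in Lemma 8(b). Apply Proposition 4 to $\hat\theta_n$, obtaining $k$ and $f=u+\beta f_0$. By Hölder's inequality, $R_s$ does not increase when $f$ and $f_0$ are replaced by their marginals on $\mathbb R^b$. So (13) holds for $f$. From Step 2, (4) and (16),

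$$\begin{aligned}\max_l\{(K-l)\gamma_n-\Delta_l\}-o(1)\le\frac{\Lambda_n(\hat\theta_n)}n&\le(K-k)\gamma_n-R_s(f)+o(1)\\&\le(K-k)\gamma_n-\Delta_k-\Big(1-\int f\Big)+\varepsilon+o(1).\end{aligned}$$

This proves (15). It also gives

$$k\gamma_n+\Delta_k\le\min_l(l\gamma_n+\Delta_l)+\varepsilon+o(1),\tag{17}$$

$$R_s(f)\le\Delta_k+o(1),\qquad1-\int f\le\varepsilon+o(1).\tag{18}$$

For (i), suppose $k<K_0$. Then (17) with $l=K_0$ gives $\gamma_*-\gamma_n\le\varepsilon+o(1)$, which is false for small $\varepsilon$ and large $n$. So eventually $\Delta_k=0$, and (18) and (6) prove the claim.

For (ii), suppose $k\ge K_0$. Then (17), with an index $l$ attaining the minimum in $\gamma_*$, gives $\gamma_n-\gamma_*\le\varepsilon+o(1)$, which is again false. So eventually $k<K_0$, and passing to marginals shows $h(u,f_0)\ge\delta$. By (5), (18) and $\beta\le\varepsilon$, we have $h^2(\hat f_n,u)\le C\varepsilon+o(1)$. Letting $\varepsilon\to0$ completes the proof. □

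**Theorem 11.** *Fix $K\ge2$ and $\lambda>1$. Let $d=d_n$ and $a_n>0$ be arbitrary sequences, and use the penalty (2). The following are equivalent.*

(a) *For every sequence of true parameters in $\Theta_\lambda$, $h(\hat f_n,f_0)\to0$ a.s.*

(b) *For every such sequence, $h(\hat f_n,f_0)\to0$ in probability.*

(c) *$a_nd=o(n)$ and $d^2\log(2+d/a_n)=o(n)$.*

*Proof.* Corollary 6 with $t=2\log n$ shows that (c) implies (a), and (a) implies (b). Suppose that (c) fails. Along a subsequence, one of the following three cases holds for some $c>0$. We refute (b) in each.

*Case 1: $d^2\ge cn$.* Here no estimator is consistent. This is known, see [2], and we recall the argument. Let $\eta>0$ be small. By comparison of volumes, the Frobenius ball of radius $\eta$ contains at least $2^{d^2/2}$ symmetric matrices $U_i$ at mutual distance at least $\eta/2$.

The distributions $N(0,I+U_i)$ have parameters in $\Theta_\lambda$. Their Kullback–Leibler divergences from $N(0,I)$ are at most $\eta^2/2$. By (3) and affine invariance, their mutual Hellinger distances are at least $\eta/C$. By Fano's inequality, any estimator has error at least $\eta/(2C)$ under one of them with probability at least

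$$1-\frac{n\eta^2+2\log2}{d^2\log2}.$$

This exceeds $1/2$ for small $\eta$ and large $n$.

*Case 2: $d^2=o(n)$ and $d^2\log(2+d/a_n)\ge cn$.* Then $d/a_n\to\infty$, so $a_n=o(n)$ and $\liminf\gamma_n\ge c/8$. Take $f_*=\frac12N(-\tau,1)+\frac12N(\tau,1)$ with $0<\tau^2<c/4$. By convexity of the Kullback–Leibler divergence, $\gamma_*=\Delta_1\le\tau^2/2<c/8$. Theorem 10(ii) applies.

*Case 3: $d^2\log(2+d/a_n)=o(n)$ and $a_nd\ge cn$.* Put $\kappa=1/\lambda+\log\lambda-1>0$, so that $D(\lambda I)=\kappa d$. Take

$$f_0=\tfrac12N(-\tau e_1,\lambda I)+\tfrac12N(\tau e_1,\lambda I),\qquad0<\tau^2<\kappa c .$$

Consider the parameter that gives weight one to $N(0,\lambda I)$ and covariance $I$ to the other components. Comparison with it gives the first inequality below. Theorem 5 and (12), applied with $a_n/4$ in place of $a_n$, give the second:

$$-a_n\kappa d-n\tau^2/2-o(n)\le\Lambda_n(\hat\theta_n)\le\tfrac34p_n(\hat\theta_n)+o(n)\qquad\text{a.s.}\tag{19}$$

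Suppose (b) holds. Along a further subsequence, $h(\hat f_n,f_0)\to0$ a.s., and $d$ is either constant or tends to infinity. We claim that two fitted components satisfy $D(\hat\Sigma_j)\ge(1-o(1))\kappa d$. For constant $d$ this follows from Lemma 8(a).

Let $d\to\infty$. Lemma 8(a), applied to the first coordinate, gives $\rho(\hat g_j,f_0)\le1-\delta^2$ for all $j$, with a fixed $\delta>0$. On the other hand $\sum_j\rho(\hat g_j,f_0)\ge\rho(\hat f_n,f_0)\to1$. So eventually two components have $\rho(\hat g_j,f_0)\ge\delta^2/(2K)$. By (3), the eigenvalues $x_i$ of such a component satisfy

$$\prod_{i=1}^d\Big(\frac{4\lambda x_i}{(\lambda+x_i)^2}\Big)^{1/4}\ge\frac{\delta^2}{4K}.$$

Thus only boundedly many of them lie outside any given neighbourhood of $\lambda$. Every eigenvalue contributes a nonnegative amount to $D$, so the claim follows.

Hence $p_n(\hat\theta_n)\le-(2-o(1))a_n\kappa d$, and (19) gives

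$$(1-o(1))\,a_n\kappa d\le n\tau^2+o(n).$$

This contradicts $a_nd\ge cn$ and $\tau^2<\kappa c$. □

## 5 Conclusion

The consistency theorem of [1, 5] has been extended to growing dimension, and for the penalty (2) condition (1) is both necessary and sufficient. The logarithm in (1) has a concrete source: a component can collapse onto the affine hull of about $d/2$ observations, and for large $d$ and $d/a_n$ it then gains about $\frac18d^2\log(d/a_n)$ in penalized log-likelihood.

Condition C3 does not detect this. If $|\Sigma|=x^{-d}$, then $D(\Sigma)\ge d(x-\log x-1)$. So the example $a_n=1/n$ satisfies both versions of C3, with $c=1$, for all large $n$ and uniformly in $d$. Yet if $d^2\sim\zeta n/\log n$, then $\gamma_n\to3\zeta/16$. In the setting of Theorem 10 the estimator is therefore consistent for $\zeta<16\gamma_*/3$ and inconsistent for $\zeta>16\gamma_*/3$. For $a_n=n^{-1/2}$ the critical value is $8\gamma_*$. With $a_n=d$, condition (1) reduces to $d^2=o(n)$, which no estimator can improve.

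Theorem 5 allows a growing number of components and data-dependent penalties. The necessity statements are proved for fixed $K$ and for the penalty (2). I have not proved them for the variant in [5] that places the sample covariance matrix inside the trace.
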